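\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithmic,algorithm}

\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Efficient-Adam: A Short Convergence Proof\\ without Proxy Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Efficient-Adam is a distributed version of Adam, due to Chen, Shen, Liu and Luo, in which both the workers and the server quantize their messages and apply error feedback. We give a short, self-contained proof of its nonconvex iteration complexity. The usual analyses of Adam replace the adaptive step size by a proxy that does not depend on the current sample, and then estimate the cost of the replacement. We instead solve the update rule for the stochastic gradient and take its conditional expectation, so that no proxy is needed. We also write momentum as error feedback with a linear quantizer, so that one estimate covers momentum, the workers and the server. The original theorem follows with all of its explicit constants, and two of its hypotheses turn out to be unnecessary.
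\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{onsider} the problem
\begin{equation}\label{problem}
\min_{x\in\R^d}\ F(x)=\E_{\xi}[f(x,\xi)],
\end{equation}
in which $F$ is smooth, need not be convex, and is accessed through stochastic gradients by $N$ workers attached to a server. Chen, Shen, Liu and Luo \cite{efficient} introduced Efficient-Adam for this setting. Each worker computes its own Adam step \cite{adam} and uploads a quantized copy, and the server returns a quantized average. Every machine stores what its quantizer discards and adds it to its next message.

The main theorem of \cite{efficient} states that $\mathcal{O}(\varepsilon^{-2})$ rounds bring $\E\|\nabla F\|^2$ below $\varepsilon$, up to a term proportional to the absolute errors of the quantizers. It holds for every base learning rate, and its constants grow only logarithmically as the initial value $\epsilon$ of the second moment estimate tends to zero. Its proof takes eight lemmas. Most of the work goes into two matters: the dependence between a stochastic gradient and the denominator that normalizes it, and the interaction of momentum with the two stored errors.

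This paper proves the same theorem with three short lemmas and one use of the smoothness inequality. Our contributions are as follows.
\begin{itemize}
\item We remove the proxy step size. The stochastic gradient equals a positive diagonal matrix, known before sampling, times a momentum-corrected step, plus a small remainder. This identity is linear, so conditional expectation passes through it (Lemma~\ref{lem:align}). No difference of reciprocal square roots has to be expanded.
\item We view the algorithm as three error feedback stages in series, the first of which is momentum. One norm inequality applies to all three (Lemma~\ref{lem:ef}). It replaces the momentum recursion and the nested geometric sums of \cite{efficient}.
\item We obtain a bound that implies the original one for all admissible parameters. It requires neither independence between workers nor the growth condition that \cite{efficient} imposes on quantizers.
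\end{itemize}

\section{Related Work}

\begin{table}[htb]
\centering
\caption{Devices used in analyses of Adam. The results of \cite{wang,jinsmooth,jinheavy} allow unbounded gradients, whereas the others do not.}
\label{tab}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|l|l|}
\hline
Analysis & quantization & dependence of $v_t$ on $g_t$ & momentum\\
\hline
Chen et al. \cite{efficient} & two-way & proxy step size & recursion on inner products\\
D\'efossez et al. \cite{defossez} & none & one proxy for each lag & unrolled, nonuniform output index\\
Wang et al. \cite{wang} & none & proxy and extra potential & auxiliary iterate\\
Jin et al. \cite{jinsmooth} & none & previous step size and extra potential & auxiliary iterate\\
Jin et al. \cite{jinheavy} & none & reduction to two-point laws & auxiliary iterate\\
\hline
This paper & two-way & linear identity \eqref{key} & same lemma as error feedback\\
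\hline
\end{tabular}
\end{table}

The only earlier proof of the theorem that we know is the original one \cite{efficient}, which builds on Zou et al. \cite{zou} and on Quantized Adam \cite{qadam}. Following Ward et al. \cite{ward}, these works form a proxy by replacing the newest squared gradient in the denominator with its conditional mean. The closest work in aim is the simple proof of D\'efossez et al. \cite{defossez} for Adam on one machine. It uses the same proxy when there is no momentum, and a family of proxies otherwise. Its dependence on the momentum parameter is better than ours, but it samples the output nonuniformly and does not treat quantization. Wang et al. \cite{wang} combine a proxy with an additional potential. Other analyses build the proxy from the previous second moment estimate \cite{zaheer,zhang,jinsmooth}. That estimate also appears in our key identity, but only as a multiplier, so no lower bound on it is needed there. For heavy-tailed noise, Jin et al. \cite{jinheavy} bound the bias of the normalized gradient by decomposing its law into two-point laws.

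Error feedback goes back to Seide et al. \cite{seide}. Its analysis through a virtual iterate, obtained by subtracting the stored errors, appears in \cite{stich,karimireddy} and, for two-way compression, in \cite{tang,zheng}. The analogous iterate for momentum appears in \cite{ghadimi,yang} and was applied to Adam-type methods in \cite{xchen}. Zheng et al. \cite{zheng} combine the two corrections for SGD. Our virtual iterate is the sum of these known corrections. Likewise, Lemma~\ref{lem:energy} is a form of the standard logarithmic estimate of \cite{ward,zou,defossez}, which we prove again for completeness.

What we add is Lemma~\ref{lem:align}, which to our knowledge is new, and the treatment of all three corrections by Lemma~\ref{lem:ef}. Table~\ref{tab} compares the approaches.

\section{Preliminaries}

Norms are Euclidean unless marked otherwise. Products, quotients, roots, logarithms and inequalities of vectors are taken entrywise. In round $t$, worker $i$ draws a stochastic gradient $g_t^{(i)}$ at the common iterate $x_t$. We write $\E_t$ for the expectation conditional on everything drawn before round $t$.

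\begin{assumption}\label{ass:f}
We have $F\ge F^*>-\infty$, and $\nabla F$ is $L$-Lipschitz. For all $i$ and $t$, $\E_t g_t^{(i)}=\nabla F(x_t)$ and $\|g_t^{(i)}\|\le G$ almost surely.
\end{assumption}

\begin{definition}
A random point $x$ is $\varepsilon$-stationary for problem \eqref{problem} if $\E\|\nabla F(x)\|^2\le\varepsilon$.
\end{definition}

\begin{definition}\label{def:q}
A measurable map $\mathcal{Q}:\R^d\to\R^d$ is a quantization mapping with constants $\delta>0$ and $\delta'\ge0$ if
\[
\|y-\mathcal{Q}(y)\|\le(1-\delta)\|y\|+\delta'\qquad\text{for all }y\in\R^d.
\]
It is a compressor if $\delta'=0$.
\end{definition}

\begin{remark}
Letting $\|y\|\to\infty$ shows that $\delta\le1$. In \cite{efficient} the workers are also assumed to be identical and independent, and the quantizers to satisfy $\|\mathcal{Q}(y)\|\le(2-\delta)\|y\|$. We use neither condition. The second one excludes, for example, rounding to a grid that does not contain the origin.
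\end{remark}

\section{Efficient-Adam}

Algorithms~\ref{alg:s} and~\ref{alg:w} restate the method of \cite{efficient}. All machines start from the same fixed point $x_1$. The quantization mappings $\mathcal{Q}_s$ of the server and $\mathcal{Q}_w$ of the workers have constants $(\delta_s,\delta_s')$ and $(\delta_w,\delta_w')$. The parameters called $\alpha_t$ and $\theta_t$ in \cite{efficient} are constant in its theorem, and we denote them by $a$ and $\rho$.

\begin{algorithm}[htb]
\caption{Server}\label{alg:s}
\begin{algorithmic}[1]
\STATE Set $e_1=0$.
\FOR{$t=1,\dots,T$}
\STATE Collect the messages and form $\bar q_t=\frac1N\sum_{i=1}^N q_t^{(i)}$.
\STATE Send $q_t=\mathcal{Q}_s(\bar q_t+e_t)$ to every worker.
\STATE Set $e_{t+1}=\bar q_t+e_t-q_t$ and $x_{t+1}=x_t-q_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{Worker $i$}\label{alg:w}
\begin{algorithmic}[1]
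\STATE Set $m_0^{(i)}=0$, $v_0^{(i)}=(\epsilon,\dots,\epsilon)$ and $e_1^{(i)}=0$.
\FOR{$t=1,\dots,T$}
\STATE Draw $g_t^{(i)}$ at $x_t$.
\STATE Set $v_t^{(i)}=\rho v_{t-1}^{(i)}+(1-\rho)(g_t^{(i)})^2$ and $m_t^{(i)}=\beta m_{t-1}^{(i)}+(1-\beta)g_t^{(i)}$.
\STATE Form the Adam step $u_t^{(i)}=a\,m_t^{(i)}/\sqrt{v_t^{(i)}}$.
\STATE Send $q_t^{(i)}=\mathcal{Q}_w(u_t^{(i)}+e_t^{(i)})$ and set $e_{t+1}^{(i)}=u_t^{(i)}+e_t^{(i)}-q_t^{(i)}$.
\STATE Receive $q_t$ and set $x_{t+1}=x_t-q_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Complexity Analysis}

\begin{assumption}\label{ass:h}
For the horizon $T$, we have $a=\alpha/\sqrt T$ and $\rho=1-\theta/T$, where $\alpha>0$ and $0<\theta<1$. Moreover, $\epsilon>0$ and $0\le\beta<\rho$. We write $\gamma=\beta/\rho$.
\end{assumption}

These are the hyperparameters of \cite{efficient}, where the ranges are left implicit.\footnote{The constants $C_1,C_2,C_3$ below are defined only for $\gamma<1$ and $\theta\ne1$. For $\theta>1$ the statement can fail. If $\theta=2$, $T=3$, $\beta=0$ and $G^2=(\mathrm{e}^2-1)\epsilon d$, then $C_2=C_3=0$. The statement would then make $\E\|\nabla F(x_\tau)\|^2$ arbitrarily small for large $\alpha$, although it is at least $\|\nabla F(x_1)\|^2/3$.} Our bound uses the quantities
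\begin{gather*}
\kappa_m=\frac{1+\beta}{1-\beta},\qquad
\kappa_w=\frac{2-\delta_w}{\delta_w},\qquad
\kappa_s=\frac{2-\delta_s}{\delta_s},\qquad
B=\frac{\delta_s'}{\delta_s}+\kappa_s\frac{\delta_w'}{\delta_w},\\
R=\max\{G,\sqrt\epsilon\},\qquad
H=d\log\Big(1+\frac{\theta G^2}{(1-\theta)\epsilon d}\Big),\qquad
W=(1+\beta)\,\alpha\sqrt{\frac{H}{\theta(1-\beta)(1-\gamma)}}.
\end{gather*}
Part (a) of the next theorem is what the argument gives directly. Part (b) is Theorem~1 of \cite{efficient}, with its constants unchanged.

\begin{theorem}\label{thm}
Run Algorithms~\ref{alg:s} and~\ref{alg:w} under Assumptions~\ref{ass:f} and~\ref{ass:h}. Let $\tau$ be uniform on $\{1,\dots,T\}$ and independent of the run.

\noindent{\rm(a)} With $C=\big(\frac L2\kappa_m\kappa_w\kappa_s+\frac{2R\sqrt\theta}{\alpha}\big)W^2$,
\begin{equation}\label{new}
\E\|\nabla F(x_\tau)\|^2\le\frac{2R}{\alpha\sqrt T}\big(F(x_1)-F^*+C\big)+\frac{2RLBW}{\alpha}.
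\end{equation}

\noindent{\rm(b)} If $\varepsilon>0$ and $T\ge\frac{4(G^2+\epsilon d)}{(1-\beta)^2\alpha^2\varepsilon^2}\big(F(x_1)-F^*+C_2\big)^2$, then
\begin{equation}\label{old}
\E\|\nabla F(x_\tau)\|^2\le\varepsilon+\left(\frac{(2-\delta_s)\delta_s'}{\delta_s}+\frac{(2-\delta_s)(2-\delta_w)\delta_w'}{\delta_s\delta_w}\right)\frac{2L\sqrt{G^2+\epsilon d}\;C_3}{1-\beta}.
\end{equation}
Here $\Lambda=d\big[\log\big(1+\frac{G^2}{\epsilon d}\big)+\frac{\theta}{1-\theta}\big]$ and
\[
C_1=\bigg(\frac{\beta/(1-\beta)}{\sqrt{(1-\gamma)\rho}}+1\bigg)^2,\quad
C_2=\frac{\Lambda}{1-\sqrt\gamma}\bigg(\frac{\kappa_w\kappa_s\alpha^2L}{\theta(1-\sqrt\gamma)^2}+\frac{2C_1G\alpha}{\sqrt\theta}\bigg),\quad
C_3=\frac{\sqrt{\Lambda/\theta}}{(1-\sqrt\gamma)^2}.
\]
\end{theorem}

\begin{remark}
Momentum, the workers and the server each contribute one factor of the form $(2-\delta)/\delta$ to $C$, with $\delta=1-\beta$ for momentum. Part (a) also improves the dependence on $\beta$. Suppose that $T$ is large enough that $1-\gamma$ is comparable to $1-\beta$. As $\beta\to1$, the coefficient of $1/\sqrt T$ and the quantization term in \eqref{new} have orders $(1-\beta)^{-3}$ and $(1-\beta)^{-1}$. In part (b) the corresponding orders are $(1-\beta)^{-5}$ and $(1-\beta)^{-3}$.
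\end{remark}

For compressors the quantization term vanishes, and we recover Corollary~2 of \cite{efficient}.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm}, let $\mathcal{Q}_s$ and $\mathcal{Q}_w$ be compressors. Then $x_\tau$ is $\varepsilon$-stationary whenever $T$ satisfies the condition in part {\rm(b)}.
\end{corollary}

The complete proofs are in the Appendix. Apart from elementary inequalities, they use only the standard consequence $F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac L2\|y-x\|^2$ of Assumption~\ref{ass:f}.

\section{Conclusion}

The convergence of Efficient-Adam follows from three facts. The Adam steps have a bounded sum of squares. An error feedback stage enlarges the norm of a sequence by a fixed factor, plus its absolute error. Finally, the gradient is a bounded positive rescaling of the expected momentum-corrected step, up to a small remainder. Like the original theorem, our bound assumes bounded stochastic gradients and shows no speedup in the number of workers. We leave open whether the same approach can remove these limitations.

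\appendices
\section{Proof of the Complexity Bound}

\begin{notation}
For random sequences $y=(y_1,\dots,y_T)$ and $y'$ in $\R^d$, let
\[
\langle y,y'\rangle_T=\E\sum_{t=1}^T\langle y_t,y_t'\rangle,\qquad \|y\|_T=\langle y,y\rangle_T^{1/2}.
\]
Put $h_t=\nabla F(x_t)$, so that $a^2\|h\|_T^2=\alpha^2\,\E\|\nabla F(x_\tau)\|^2$. With $u_0^{(i)}=0$, the momentum-corrected step of worker $i$ is
\[
w_t^{(i)}=\frac{u_t^{(i)}-\beta u_{t-1}^{(i)}}{1-\beta}.
\]
A bar denotes the average over the workers.
\end{notation}

For fixed $T$ all variables of the algorithm are bounded, so every expectation below is finite. Lemmas~\ref{lem:energy} and~\ref{lem:align} concern a single worker, and we omit its index there.

\begin{lemma}\label{lem:energy}
Every worker satisfies $\|w\|_T\le\kappa_m\|u\|_T\le W$.
\end{lemma}

\begin{proof}
The first inequality is the triangle inequality. For the second, convexity gives $m_t^2\le\beta m_{t-1}^2+(1-\beta)g_t^2$. Also $v_t\ge\rho v_{t-1}$ and $(1-\rho)g_t^2/v_t=1-\rho v_{t-1}/v_t\le\log\frac{v_t}{\rho v_{t-1}}$. Since $a^2/(1-\rho)=\alpha^2/\theta$, we get
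\[
u_t^2\le\gamma u_{t-1}^2+\frac{(1-\beta)\alpha^2}{\theta}\log\frac{v_t}{\rho v_{t-1}}.
\]
Sum over rounds and coordinates, and use the concavity of the logarithm:
\[
(1-\gamma)\sum_{t=1}^T\|u_t\|^2\le\frac{(1-\beta)\alpha^2}{\theta}\,d\log\frac{\|v_T\|_1}{\rho^T\epsilon d}\le\frac{(1-\beta)\alpha^2}{\theta}H.
\]
The last step uses $\|v_T\|_1\le\rho^T\epsilon d+(1-\rho^T)G^2$ and Bernoulli's inequality $\rho^T\ge1-\theta$. Taking expectations gives $\kappa_m^2\|u\|_T^2\le W^2$.
\end{proof}

\begin{lemma}\label{lem:align}
Every worker satisfies
\[
\E\|\nabla F(x_\tau)\|^2\le\frac{2R}{\alpha\sqrt T}\Big(\langle h,w\rangle_T+\frac{2R\sqrt\theta}{\alpha}W^2\Big).
\]
\end{lemma}

\begin{proof}
Substituting $am_t=\sqrt{v_t}\,u_t$ into $(1-\beta)g_t=m_t-\beta m_{t-1}$ gives
\begin{equation}\label{key}
a\,g_t=s_tw_t+r_t,\qquad\text{where}\quad s_t=\sqrt{v_{t-1}},\quad r_t=\big(\sqrt{v_t}-\sqrt{v_{t-1}}\big)\frac{u_t}{1-\beta}.
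\end{equation}
The entries of $g_t^2$, and by induction those of $v_t$, lie in $[0,R^2]$. Hence $0\le s_t\le R$ and
\[
\big(\sqrt{v_t}-\sqrt{v_{t-1}}\big)^2\le|v_t-v_{t-1}|=\frac\theta T\,|g_t^2-v_{t-1}|\le\frac{\theta R^2}{T}.
\]
By Lemma~\ref{lem:energy}, $\|r\|_T\le RW\sqrt{\theta/T}$.

Let $\mu_t=\E_tw_t$ and $\nu_t=\E_tr_t$. Jensen's inequality gives $\|\mu\|_T\le W$ and $\|\nu\|_T\le RW\sqrt{\theta/T}\le RW$. Both $s_t$ and $h_t$ are determined before round $t$. Therefore \eqref{key} yields $ah=s\mu+\nu$, and $\langle h,\mu\rangle_T=\langle h,w\rangle_T$. Using $s_t^2\le Rs_t$ and then the Cauchy--Schwarz inequality,
\begin{align*}
a^2\|h\|_T^2\le2\|s\mu\|_T^2+2\|\nu\|_T^2
&\le2R\langle s\mu,\mu\rangle_T+2\|\nu\|_T^2\\
&=2Ra\langle h,w\rangle_T-2R\langle\nu,\mu\rangle_T+2\|\nu\|_T^2\\
&\le2Ra\langle h,w\rangle_T+4R^2W^2\sqrt{\theta/T}.
\end{align*}
Divide by $\alpha^2$.
\end{proof}

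\begin{lemma}\label{lem:ef}
Let $\mathcal{Q}$ be a quantization mapping with constants $(\delta,\delta')$. Consider an error feedback stage with input $p$, output $y$ and stored error $b$, that is,
\[
b_1=0,\qquad y_t=\mathcal{Q}(p_t+b_t),\qquad b_{t+1}=p_t+b_t-y_t.
\]
If $\|p\|_T\le P$ and $P'=\frac{2-\delta}{\delta}P+\frac{2\delta'}{\delta}\sqrt T$, then $2\|b\|_T\le P'-P$ and $\|y\|_T\le P'$.
\end{lemma}

\begin{proof}
Let $A=\|(b_2,\dots,b_{T+1})\|_T$, so that $\|b\|_T\le A$. Definition~\ref{def:q} gives $\|b_{t+1}\|\le(1-\delta)\|p_t+b_t\|+\delta'$. Hence $A$ is finite and, by the triangle inequality, $A\le(1-\delta)(P+A)+\delta'\sqrt T$. This rearranges to $2A\le P'-P$. Finally, $y_t=p_t+b_t-b_{t+1}$ gives $\|y\|_T\le P+2A\le P'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(a)]
Put $c_t^{(i)}=\frac{\beta}{1-\beta}u_{t-1}^{(i)}$. Then $c_1^{(i)}=0$ and
\[
u_t^{(i)}=(1-\beta)\big(w_t^{(i)}+c_t^{(i)}\big),\qquad c_{t+1}^{(i)}=w_t^{(i)}+c_t^{(i)}-u_t^{(i)}.
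\]
This is an error feedback stage for the mapping $y\mapsto(1-\beta)y$, whose constants are $(1-\beta,0)$. The algorithm thus consists of the three stages
\[
w^{(i)}\mapsto u^{(i)},\qquad u^{(i)}\mapsto q^{(i)},\qquad \bar q\mapsto q,
\]
with stored errors $c^{(i)}$, $e^{(i)}$ and $e$. Let $z_t=x_t-\bar c_t-\bar e_t-e_t$, where $\bar e_t=\frac1N\sum_ie_t^{(i)}$. Each stored error changes by its input minus its output. So $z_1=x_1$ and
\[
z_{t+1}-z_t=-q_t-(\bar w_t-\bar u_t)-(\bar u_t-\bar q_t)-(\bar q_t-q_t)=-\bar w_t.
\]

Apply Lemma~\ref{lem:ef} to the three stages in order, starting from the bound $W$ of Lemma~\ref{lem:energy}. Call the resulting bounds $P_1,P_2,P_3$. A norm bound that holds for every worker also holds for the average, so
\[
W+2\|x-z\|_T\le W+(P_1-W)+(P_2-P_1)+(P_3-P_2)=P_3=\kappa_m\kappa_w\kappa_sW+2B\sqrt T.
\]
Smoothness and $\|\nabla F(z_t)-h_t\|\le L\|x_t-z_t\|$ give
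\[
F(z_{t+1})\le F(z_t)-\langle h_t,\bar w_t\rangle+L\|x_t-z_t\|\,\|\bar w_t\|+\frac L2\|\bar w_t\|^2.
\]
Sum over $t$ and take expectations. By the Cauchy--Schwarz inequality and $\|\bar w\|_T\le W$,
\[
\langle h,\bar w\rangle_T\le F(x_1)-F^*+\frac L2W\big(W+2\|x-z\|_T\big)\le F(x_1)-F^*+\frac L2WP_3.
\]
Averaging Lemma~\ref{lem:align} over the workers and inserting this bound proves \eqref{new}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(b)]
It remains to compare constants. Let $\lambda=\theta/(1-\theta)$. Since $1+k\lambda\le(1+k)\exp(\lambda)$ for $k\ge0$, we have $H\le\Lambda$. We also have $RH\le G\Lambda$. This is immediate if $R=G$. Otherwise $R=\sqrt\epsilon>G$, and $\log(1+k)\le k$ gives $RH\le\lambda G^2/\sqrt\epsilon\le\lambda G\le G\Lambda$.

Since $\beta\le\gamma\le\sqrt\gamma$,
\[
W\le\frac{1+\sqrt\gamma}{1-\gamma}\,\alpha\sqrt{\Lambda/\theta}=\frac{\alpha\sqrt{\Lambda/\theta}}{1-\sqrt\gamma}\le\alpha C_3.
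\]
Together with $(1+\beta)^2\le C_1$, these inequalities give
\[
(1-\beta)C=\frac{1+\beta}{2}L\kappa_w\kappa_sW^2+\frac{2(1+\beta)^2\alpha RH}{\sqrt\theta\,(1-\gamma)}
\le\frac{\kappa_w\kappa_s\alpha^2L\Lambda}{\theta(1-\sqrt\gamma)^2}+\frac{2C_1G\alpha\Lambda}{\sqrt\theta\,(1-\sqrt\gamma)}\le C_2.
\]
As $R\le\sqrt{G^2+\epsilon d}$, the first term of \eqref{new} is at most
\[
\frac{2\sqrt{G^2+\epsilon d}}{(1-\beta)\alpha\sqrt T}\big(F(x_1)-F^*+C_2\big),
\]
which is at most $\varepsilon$ by the condition on $T$. The second term of \eqref{new} is at most $2BL\sqrt{G^2+\epsilon d}\,C_3$. Finally, $B$ is at most the expression in parentheses in \eqref{old}, because $\delta_s,\delta_w\le1$. This proves \eqref{old}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $\delta_s'=\delta_w'=0$ in \eqref{old}.
\end{proof}

\end{document}
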